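# THE PRICE OF BIASED ERRORS IN FEDERATED LEARNING: A SHARP LARGE-STEPSIZE STABILITY BOUNDARY FOR INEXACT DOUGLAS–RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated splitting methods incur errors from client sampling and local computation. Existing guarantees under a conditional mean-square error criterion require either a small stepsize or a summable conditional bias. We determine how much persistent bias a large stepsize tolerates. Consider Douglas–Rachford splitting with stepsize $\beta$ and constant relaxation $\alpha\in(0,1]$, applied to an $L$-smooth, $\sigma$-weakly convex target that is bounded below on the consensus subspace. For normalized relative bias $\delta$ and relative variance $\nu$, the stability boundary as $\beta L\to\infty$ is

$$\beta L\,\delta^2=(1-\beta^2\sigma L)(2-\alpha-\nu).$$

Strictly outside it, we construct two quadratic clients on which the method diverges almost surely. Strictly inside it, with both factors positive, the expected squared residuals are summable for every such target. We also produce divergence through client sampling alone. Consequently, suppose the clients are convex, their average is $\mu$-strongly convex, and conditional participation probabilities lie within $(1\pm\delta)p$ for small $\delta$. FedDR with exact solves, unit relaxation, and the best stepsize then has worst-case asymptotic decay rate $\Theta\big(p/(\sqrt\kappa+\delta^2\kappa)\big)$, where $\kappa=L/\mu$.

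## 1 INTRODUCTION

Federated learning can be posed as minimization over client copies subject to consensus. Douglas–Rachford splitting (DRS) (Lions & Mercier, 1979) then alternates local proximal solves with averaging. Large stepsizes make it fast: with a smooth, strongly convex term, the exact method attains a $\sqrt\kappa$ rate at $\beta L=\sqrt\kappa$ (Giselsson & Boyd, 2017). We ask which errors such stepsizes can withstand.

Convex DRS tolerates identically distributed block sampling with summable errors (Combettes & Pesquet, 2015), and modified schemes tolerate relative proximal errors (Eckstein & Yao, 2018). The standard nonconvex analyses use $\beta L<1$ (Li & Pong, 2016; Themelis & Patrinos, 2020), as does that of FedDR (Tran-Dinh et al., 2021). The range of Themelis and Patrinos is tight when the second term is an arbitrary lower semicontinuous function. Here that term is a subspace indicator.

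Our starting point is the FedExSplit (FES) paper (Anonymous, 2026). It collects all implementation errors in one vector $\Theta_k$ and compares it with the residual $e_k$:

$$\mathbf E_k\|\Theta_k\|^2\le\rho\|e_k\|^2+\varepsilon_k^2,\qquad \sum_k\varepsilon_k^2<\infty.\tag{1.1}$$

Its nonconvex theorem assumes $\beta L\le1/16$. Its convex theorem allows every stepsize but adds a summable budget for $\|\mathbf E_k\Theta_k\|$. The authors note that their nonconvex condition is only sufficient. Neither theorem treats a large stepsize with persistent bias, which arises when participation probabilities fluctuate.

Table 1: Selected results for DRS with a smooth term. The last two rows concern large $\beta L$ and constant relaxation.

| Result | Target | Errors | Parameters | Conclusion |
|---|---|---|---|---|
| Themelis & Patrinos | Weakly convex | None | $\beta<\min\{\frac1L,\frac{2-\alpha}{2\sigma}\}$ | Stationarity |
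| FES, Thm. 2.1 | Nonconvex | (1.1), small $\rho$ | $\beta L\le1/16$ | Stationarity |
| FES, Thm. 2.2 | Convex | (1.1), summable bias | $\rho<\alpha(2-\alpha)$ | Whole sequence |
| Theorem 2.1 here | Quadratic | Relative bias and variance | Outside (2.3) | **Divergence** |
| Theorem 2.2 here | Weakly convex | Same, plus additive terms | Inside (2.3) | **Stationarity** |

**Contributions.** We locate the joint boundary for bias, variance, and negative curvature, including its constant, as $\beta L\to\infty$. In particular, the FES mean budget cannot simply be deleted for any $\rho>0$. We then show that a fluctuation of relative size $\delta$ in participation limits $\beta L$ to order $\delta^{-2}$, and we derive the resulting best-tuned rate.

Relative errors have also been studied for gradient oracles (Vasin & Gasnikov, 2026), where an upper bound with a similar $\delta^2$ term is known (Tyurin et al., 2026). Our stability proof averages two-point inequalities, as in the multiplier method (Zames & Falb, 1968; Lessard et al., 2016). Its main device is to compare each iterate with a conditional average of its own future, which preserves the exact variance constant for nonlinear targets.

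## 2 A STABILITY BOUNDARY FOR STOCHASTIC INEXACT SPLITTING

### 2.1 PROBLEM AND ERROR MODEL

Let $\mathcal H=\mathbb R^{Nd}$, let $\Pi$ project onto the consensus subspace $\Omega$, and put $Q=I-\Pi$. The target $P$ has an $L$-Lipschitz gradient, $P+\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$, and $P_{\inf}=\inf_\Omega P>-\infty$. For $\beta\sigma<1$, the map $x\mapsto z=x+\beta\nabla P(x)$ has a Lipschitz inverse. The residual

$$e=Qx+\beta\Pi\nabla P(x)$$

vanishes exactly at consensus critical points. The abstract FES iteration with constant $\alpha\in(0,1]$ is

$$z^{k+1}=z^k-\alpha e_k+\Theta_k.\tag{2.1}$$

The iterates are adapted to a filtration $(\mathcal F_k)$, $x^0$ is square integrable, and $\mathbf E_k=\mathbf E[\cdot\mid\mathcal F_k]$. We budget bias and variance separately:

$$\begin{aligned}\|\mathbf E_k\Theta_k\|^2&\le\alpha^2\delta^2\|e_k\|^2+\varepsilon_k^2,\\ \mathbf E_k\|\Theta_k-\mathbf E_k\Theta_k\|^2&\le\alpha\nu\|e_k\|^2+\varepsilon_k^2.\end{aligned}\tag{2.2}$$

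The tolerances $\varepsilon_k$ are deterministic and square summable. Write

$$t=\beta L,\qquad S=\beta^2\sigma L,\qquad B=t\delta^2.$$

The stability region will be

$$S<1,\qquad \alpha+\nu<2,\qquad B<(1-S)(2-\alpha-\nu).\tag{2.3}$$

### 2.2 DIVERGENCE AND MATCHING STATIONARITY

**Theorem 2.1 (Divergence).** *Fix $\alpha\in(0,1]$ and $\nu,S,B\ge0$ such that at least one inequality in (2.3) is strictly reversed. For every sufficiently large $t$, there are two quadratic clients on $\mathbb R^2$, an initial point, and errors satisfying (2.2) with $\varepsilon_k=0$, such that $\|x^k\|$ and $\|e_k\|$ grow exponentially almost surely.*

*The clients are $L$-smooth and $\sigma$-weakly convex, and their average is strongly convex. The errors are deterministic if $\nu=0$.*

Section 4 gives the construction. No nonlinear target or adaptive error process yields a smaller asymptotic threshold.

**Theorem 2.2 (Stationarity).** *For every $\zeta\in(0,1)$ there are constants $t_\zeta,C_\zeta$, depending only on $\zeta$, with the following property. In the setting of Section 2.1, suppose $t\ge t_\zeta$ and*

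$$1-S\ge\zeta,\qquad 2-\alpha-\nu\ge\zeta,\qquad B\le(1-\zeta)^2(1-S)(2-\alpha-\nu).\tag{2.4}$$

*Then*

$$\alpha\sum_{k\ge0}\mathbf E\|e_k\|^2\le C_\zeta\mathcal I,\qquad \mathcal I=\beta\,\mathbf E[P(\Pi x^0)-P_{\inf}]+t\,\mathbf E\|e_0\|^2+\frac t\alpha\sum_k\varepsilon_k^2.\tag{2.5}$$

*Thus, almost surely, $e_k\to0$ and every cluster point is critical.*

*If also $P|_\Omega$ is $\mu$-strongly convex and $\varepsilon_k=0$, then $x^k$ converges almost surely to the minimizer, and*

$$\alpha\sum_{j\ge k}\mathbf E\|e_j\|^2\le C_\zeta\mathcal I\exp\left(-\frac{\alpha k}{C_\zeta\,(t+1/(\beta\mu))}\right).\tag{2.6}$$

Appendices A–B contain the proof. It needs no bounded trajectories, second derivatives, or separability of $P$.

**Corollary 2.3 (The mean-square criterion alone).** *Fix $\alpha\in(0,1]$, $S\in[0,1)$, and $r\ge0$. Let $\rho=r/t$ and $r_\star=\alpha^2(2-\alpha)(1-S)$. If $r<r_\star$, then (1.1) implies $\sum_k\mathbf E\|e_k\|^2<\infty$ for all sufficiently large $t$. If $r>r_\star$, then (1.1) permits deterministic exponential divergence for all sufficiently large $t$.*

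*Proof.* Criterion (1.1) implies (2.2) with $B=r/\alpha^2$ and $\nu=r/(\alpha t)\to0$, so Theorem 2.2 gives the first claim. For the second, Theorem 2.1 with this $B$ and $\nu=0$ supplies errors satisfying (1.1). □

Taking $S=0$ shows that, for every $\rho>0$, the convex FES theorem becomes false without its mean budget.

**Scope of the boundary.** Sharpness is asymptotic in $t$, and points on the boundary are not decided. Theorem 2.2 applies to smaller stepsizes after increasing $L$ to $t_\zeta/\beta$, but is not claimed sharp there. We assert convergence of the whole sequence only under strong convexity on $\Omega$.

## 3 FEDERATED ALGORITHMS UNDER FLUCTUATING PARTICIPATION

### 3.1 SAMPLING WITHIN THE ERROR MODEL

Let $P(x)=\sum_if_i(x_i)$, and let $D_k$ project onto the selected clients. With exact solves and corrections, unit proximal scale, and relaxation $\gamma\in(0,1]$, the FES-DR update is

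$$z^{k+1}=z^k-\gamma D_ke_k.\tag{3.1}$$

This is FedDR without server regularization. For $p>0$, $0\le\delta\le1/2$, and $(1+\delta)p\le1$, call the sampling *$(p,\delta)$-uniform* if every conditional inclusion probability satisfies $|p_{i,k}-p|\le\delta p$. Selections within a round may be dependent.

Take $\alpha=p\gamma$ and $\Theta_k=\gamma(pI-D_k)e_k$. Client blocks are orthogonal, and $p_{i,k}(1-p_{i,k})\le p(1-p)+\delta p$. Hence (2.2) holds with

$$\varepsilon_k=0,\qquad \nu=\gamma(1-p+\delta),\qquad 2-\alpha-\nu=2-\gamma(1+\delta)\ge\tfrac12.\tag{3.2}$$

For convex clients, Theorem 2.2 therefore applies whenever $t\ge t_{1/2}$ and $t\delta^2\le1/8$.

### 3.2 DIVERGENCE AND THE BEST-TUNED RATE

Sampling errors have much more structure than (2.2) requires. They still cause divergence at the same scale.

**Theorem 3.1 (Divergence from sampling alone).** *There is an absolute constant $C_0$ such that the following holds for all $p,\delta,\gamma$ as above with $t\delta^2\ge C_0$. Take $N=\lfloor t\rfloor$ scalar clients with*

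$$f_1=\dots=f_{N-1}=0,\qquad f_N(u)=Lu^2/2.$$

*From a suitable initial point, (3.1) diverges under each of two $(p,\delta)$-uniform schemes.*

*(a) The conditional probabilities are prescribed sinusoids. For every joint selection law with these marginals, including independent selection, $\|\mathbf Ee_k\|$ grows exponentially.*

*(b) The first $N-1$ clients are selected together, on a random schedule drawn in advance. Every unconditional inclusion probability equals $p$, and $\|e_k\|$ grows exponentially almost surely.*

To measure the cost of avoiding this instability, define

$$\Lambda(\beta)=\sup\ \limsup_{k\to\infty}\frac1k\log\mathbf E\|e_k\|^2.$$

The supremum covers all $N,d$, initial points, $(p,\delta)$-uniform samplings, and convex $L$-smooth clients with a $\mu$-strongly convex average.

**Corollary 3.2 (Best-tuned rate).** *There is an absolute $\delta_0>0$ such that, for $\delta\le\delta_0$ and $\kappa=L/\mu\ge1$, iteration (3.1) satisfies*

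$$-\inf_{\beta>0}\Lambda(\beta)=\Theta\left(\frac{p\gamma}{\sqrt\kappa+\delta^2\kappa}\right)$$

*with absolute implied constants.*

In this range the square-root rate survives exactly when $\delta=O(\kappa^{-1/4})$. The lower bound concerns (3.1), not arbitrary federated algorithms. Appendix D proves both results.

## 4 A TWO-CLIENT EXAMPLE ATTAINING THE BOUNDARY

**Example 4.1 (Nearly aligned curvature).** Set $h=t^{-1/2}$ and $s=\beta\sigma=Sh^2$. For fixed $\lambda>0$, define

$$\beta f_\pm(w)=\frac{t+s}2\langle u_\pm,w\rangle^2-\frac s2\|w\|^2,\qquad u_\pm=(\sin h\lambda,\ \pm\cos h\lambda).$$

Each client has curvatures $L$ and $-\sigma$. The average of the two scaled Hessians is diagonal, with entries $\lambda^2+O(h^2)$ and $t+O(1)$. It is therefore positive definite for large $t$.

**Proposition 4.2 (Growth exponent).** *Fix $\alpha,\nu,S,B,\lambda$. For large $t$, Example 4.1 admits an initial point and errors satisfying (2.2) with $\varepsilon_k=0$, deterministic if $\nu=0$, such that almost surely*

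$$\lim_{k\to\infty}\frac1k\log\|z^k\|^2=\frac\alpha t\Big[2\sqrt B\,\lambda-(2-\alpha-\nu)\lambda^2-(1-S)\Big]+O(t^{-3/2}).\tag{4.1}$$

**Interpretation.** The state rotates slowly between its consensus and disagreement components, at a frequency proportional to $\lambda$. Bias supplies energy at first order in that frequency. Relaxation removes energy at second order, less what the variance returns. Curvature contributes the damping $1-S$ at every frequency. Maximizing over $\lambda$ produces the product in (2.3).

## 5 CONCLUSION

For constant relaxation and large $\beta L$, two quadratic clients determine the error tolerance of stochastic inexact DRS over all smooth weakly convex targets. Fluctuating participation causes divergence at the same scale and adds $\delta^2\kappa$ to the best-tuned time scale on strongly convex problems. The boundary at finite $\beta L$ and the exact constant for sampling errors remain open.

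## REFERENCES

Anonymous. A decentralized lens on centralized federated learning: Unifying FL via inexact Douglas–Rachford splitting. ICLR 2027 submission, 2026.

R. K. Brayton and J. K. Moser. A theory of nonlinear networks, I. *Quarterly of Applied Mathematics*, 22, 1964.

P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25, 2015.

J. Eckstein and W. Yao. Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. *Mathematical Programming*, 170, 2018.

P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62, 2017.

L. D. Landau and E. M. Lifshitz. *Mechanics*, third edition. Pergamon, 1976.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

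G. Li and T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Mathematical Programming*, 159, 2016.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16, 1979.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM Journal on Optimization*, 30, 2020.

Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

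G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

## PROOF GUIDE

| Result | Location |
|---|---|
| Two-point inequalities and error-free continuation | Appendix A |
| Theorem 2.2 | Appendix B |
| Proposition 4.2 and Theorem 2.1 | Appendix C |
| Theorem 3.1 and Corollary 3.2 | Appendix D |

## A NOTATION AND COMMON ESTIMATES

### A.1 STANDING NOTATION

In Appendices A–B, assume (2.4) and set

$$f=\beta(P-P_{\inf}),\quad G=\nabla f(x),\quad R=\Pi-Q,\quad h=t^{-1/2},\quad s=Sh^2,$$

$$a=\frac{1-S}2,\qquad c=\frac{1+S}2,\qquad m=1-\frac{\alpha+\nu}2.$$

Then $a,m\ge\zeta/2$ and $B\le4(1-\zeta)^2am\le2$. Implied constants depend only on $\zeta$, and $h$ is sufficiently small in terms of $\zeta$.

### A.2 TWO-POINT GEOMETRY

Call $\omega=(z,e)$ a *state pair* if it arises from a point $x$ as in Section 2.1. In that case

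$$x=\Pi z-Re,\qquad G=Qz+Re.$$

Use these linear formulas to define, on all of $\mathcal H^2$, the quadratic form

$$q(\omega)=\langle G+sx,\ x-h^2G\rangle.$$

Since $\langle x,G\rangle=\langle z,e\rangle-\|e\|^2$ and $S\Pi-Q=cR-aI$, expansion gives

$$q(\omega)=\langle z,e\rangle-\|e\|^2+h^2\big(c\langle z,Rz\rangle-a\|z\|^2\big)+O(h)\big(\|e\|^2+h^2\|z\|^2\big).\tag{A.1}$$

For a state pair, define the potential

$$\mathcal L=f(x)+\tfrac12\|G\|^2-\tfrac12\|Qz\|^2=f(x)-\langle G,Qx\rangle+\tfrac12\langle e,Re\rangle.$$

**Lemma A.1.** *Any two state pairs satisfy $q(\omega'-\omega)\ge0$ and*

$$\mathcal L'-\mathcal L\le\tfrac12\langle R(e+e'),z'-z\rangle+\tfrac12q(\omega'-\omega).\tag{A.2}$$

*Moreover,*

$$-\tfrac{1+t}2\|e\|^2\le\mathcal L\le f(\Pi x)+\tfrac12\|e\|^2.\tag{A.3}$$

*Proof.* The function $\hat f=f+\frac s2\|\cdot\|^2$ is convex and $(t+s)$-smooth. By Nesterov (2004, Theorem 2.1.5),

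$$\hat f(x')\ge\hat f(x)+\langle\nabla\hat f(x),x'-x\rangle+\frac{\|\nabla\hat f(x')-\nabla\hat f(x)\|^2}{2(t+s)}.$$

Applying this in both directions gives

$$\big|f(x')-f(x)-\tfrac12\langle G+G',x'-x\rangle\big|\le\frac t{2(t+s)}\,q(\omega'-\omega).$$

Because $Re=G-Qz$, the expression inside the absolute value equals $\mathcal L'-\mathcal L-\frac12\langle R(e+e'),z'-z\rangle$. This proves the first two claims. For (A.3), combine

$$-\tfrac s2\|Qx\|^2\le f(\Pi x)-f(x)+\langle G,Qx\rangle\le\tfrac t2\|Qx\|^2$$

with $Qx=Qe$, $s\le1$, and $f(\Pi x)\ge0$. □

### A.3 ERROR-FREE CONTINUATION

The next lemma ensures that the sums in Appendix B are finite. Its combination of a residual and a saddle potential follows the idea of Brayton & Moser (1964).

**Lemma A.2.** *The function $W=\frac12\|e\|^2+ch^2\mathcal L$ is nonnegative. An error-free step satisfies $W'\le W-\frac a2\alpha h^2\|e\|^2$.*

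*Proof.* By (A.3), $W\ge\frac12(a-ch^2)\|e\|^2\ge0$. Put $u=e'-e$, $q'=q(\omega'-\omega)$, and $J=\|u\|^2+\alpha^2h^2\|e\|^2$. Substituting $z'-z=-\alpha e$ in (A.1) and (A.2) gives

$$\tfrac\alpha2(\|e'\|^2-\|e\|^2)=-q'-(1-\tfrac\alpha2)\|u\|^2+\alpha^2h^2\big(c\langle e,Re\rangle-a\|e\|^2\big)+O(h)J,$$

$$\alpha ch^2(\mathcal L'-\mathcal L)\le-\alpha^2ch^2\langle e,Re\rangle+\tfrac12h^2q'+O(h)J.$$

Add these relations and use $q'\ge0$ and $\alpha\le1$. □

## B PROOF OF THEOREM 2.2

It suffices to prove (2.5) when $\Theta_k=0$ for all $k$ beyond a deterministic index. Indeed, this truncation preserves (2.2) and all earlier iterates, and the bound does not depend on the index.

The residual is Lipschitz in $z$, so every iterate is square integrable by induction. The function $W$ has at most quadratic growth. Lemma A.2 therefore gives

$$X:=\Sigma[\|e\|^2]<\infty,\qquad\text{where }\ \Sigma[v]:=\alpha\sum_{k\ge0}\mathbf Ev_k.$$

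Set $b_k=\mathbf E_k\Theta_k/\alpha$ and $d_k=\alpha^{-1}\mathbf E_k\|z^{k+1}-z^k\|^2$. Using (2.2) and $\|e-b\|^2\le(1+h)\|e\|^2+(1+h^{-1})\|b\|^2$, we get

$$\|b_k\|^2\le Bh^2\|e_k\|^2+\frac{\varepsilon_k^2}{\alpha^2},\qquad d_k\le(2-2m+5h)\|e_k\|^2+\frac{3\varepsilon_k^2}{\alpha h}.\tag{B.1}$$

Since $\sum_k\varepsilon_k^2\le\alpha h^2\mathcal I$,

$$\Sigma[\|b\|^2]\le h^2(BX+\mathcal I),\qquad \Sigma[d]\le(2-2m+5h)X+3h\mathcal I.\tag{B.2}$$

### B.1 CONDITIONAL AVERAGES OF THE FUTURE

Put $\theta=\zeta/4$ and $\eta=\theta h$. For an adapted sequence $v$, define

$$\mathbf A_kv=\sum_{j\ge0}\frac{\alpha\eta}{(1+\alpha\eta)^{j+1}}\,\mathbf E_kv_{k+j}.$$

This is the conditional expectation at an independent geometric time after $k$. All averages used below exist, because $\Sigma[d]<\infty$ makes $\mathbf E\|z^j\|^2$ grow at most linearly. Inside $\mathbf A_k$, symbols without a time index denote the sequence being averaged.

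Shifting the series gives

$$\mathbf A_k[v_{\cdot+1}-v_\cdot]=\mathbf E_k\mathbf A_{k+1}v-\mathbf A_kv=\alpha\eta(\mathbf A_kv-v_k).\tag{B.3}$$

This also holds when $v$ involves $\mathcal F_k$-measurable parameters. For $v\ge0$, adding the weights of each $\mathbf Ev_j$ gives

$$\Sigma[\mathbf Av]+\eta^{-1}\mathbf E\mathbf A_0v=\Sigma[v].\tag{B.4}$$

Write $\bar v_k=\mathbf A_kv$ and $y_k=z^k-\bar z_k$. Apply (B.3) to $z$, and then to $\frac12\|z-u\|^2$ with $u$ square integrable and $\mathcal F_k$-measurable:

$$\bar e_k=\eta y_k+\bar b_k,\tag{B.5}$$

$$\mathbf A_k\langle z-u,e-b\rangle=\tfrac12\mathbf A_kd-\tfrac\eta2\big(\mathbf A_k\|z-u\|^2-\|z^k-u\|^2\big).\tag{B.6}$$

**Lemma B.1 (Initial terms).** *Let $U=\mathbf E\mathbf A_0\|z-z^0\|^2$ and $F=\mathbf E\mathbf A_0\|e\|^2$. Then $U=O(\mathcal I)$, $F=O(h\mathcal I)$, and $\mathbf E\mathbf A_0\mathcal L\le O(\mathcal I)$.*

*Proof.* Each weight in $\mathbf A_0$ is at most $\alpha\eta$. Thus (B.1) gives

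$$\mathbf E\mathbf A_0\|b\|^2\le h^2(2F+h\mathcal I),\qquad \mathbf E\mathbf A_0d\le(2-2m+5h)F+3h^2\mathcal I.$$

By Lemma A.1 and (A.1), every state pair satisfies

$$\langle z-z^0,e-e_0\rangle\ge(1-O(h))\|e-e_0\|^2-O(h^2)\|z-z^0\|^2.$$

Insert these bounds in (B.6) with $k=0$ and $u=z^0$. Using $\mathbf E\|e_0\|^2\le h^2\mathcal I$ and Cauchy–Schwarz, we obtain

$$\tfrac{\theta h}2U+(m-O(h))F\le h\sqrt{U\mathcal I}+2h\sqrt{F\mathcal I}+h\sqrt{U(2F+h\mathcal I)}+O(h^2)(U+\mathcal I).$$

For small $h$, Young's inequality bounds the right side by $\frac{\theta h}4U+\frac m2F+O(h\mathcal I)$. This proves the first two claims. Finally, (A.1)–(A.3) give

$$\mathbf E\mathbf A_0\mathcal L\le\mathbf Ef(\Pi x^0)+O(U+F+\mathbf E\|e_0\|^2)=O(\mathcal I).\qquad\square$$

### B.2 A VARIANCE IDENTITY

For a quadratic form $\phi$ on $\mathcal H^2$, put

$$V_k(\phi)=\mathbf A_k\phi(\omega-\bar\omega_k),\qquad \mathcal V[\phi]=\Sigma[V(\phi)].$$

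These series converge absolutely, since $X<\infty$ and $\sum_k\mathbf E\|z^{k+j}-z^k\|^2\le j^2\Sigma[d]$.

The quantity $2V_k(q)$ is the mean of $q(\omega'-\omega'')$ for two conditionally independent state pairs drawn from the law defining $\mathbf A_k$. Lemma A.1 therefore gives $\Gamma:=\mathcal V[q]\ge0$.

Define the deviations and innovations

$$\tilde\omega_k=\omega_k-\bar\omega_k=(y_k,\tilde e_k),\qquad \xi_k=\bar\omega_{k+1}-\mathbf E_k\bar\omega_{k+1}=(\xi_k^z,\xi_k^e).$$

By (B.3), $\bar\omega_{k+1}-\bar\omega_k=\xi_k-\alpha\eta\tilde\omega_k$. Applying (B.3) to $v_j=\phi(\omega_j-\bar\omega_k)$ yields

$$(1+\alpha\eta)V_k(\phi)=\mathbf E_kV_{k+1}(\phi)+\alpha\eta(1+\alpha\eta)\phi(\tilde\omega_k)+\mathbf E_k\phi(\xi_k).$$

Take expectations and sum:

$$\eta\mathcal V[\phi]+\mathbf EV_0(\phi)=\eta(1+\alpha\eta)\Sigma[\phi(\tilde\omega)]+\sum_k\mathbf E\phi(\xi_k).\tag{B.7}$$

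Taking $\phi$ positive definite first shows that all these series converge absolutely. Set

$$Y=h^2\Sigma[\|y\|^2],\qquad Y_R=h^2\Sigma[\langle y,Ry\rangle],\qquad Z=\sum_k\mathbf E\|\xi_k^z\|^2,$$

and let $T=X+Y+Z+\Gamma<\infty$. We write $u\lesssim v$ for $u\le v+O(\sqrt h\,T+\mathcal I)$, and $u\simeq v$ when both directions hold. The goal is $T\lesssim0$.

For $\phi=\|e\|^2$, the left side of (B.7) is at most $\eta X$ by (B.4). Hence

$$\mathcal V[\|e\|^2]\le X,\qquad \Sigma[\|\tilde e\|^2]\le X,\qquad \sum_k\mathbf E\|\xi_k^e\|^2\le\eta X.\tag{B.8}$$

For $\phi=\|z\|^2$ and $\phi=\langle z,Rz\rangle$, we have $|\mathbf EV_0(\phi)|\le U$. Thus (B.7) and Lemma B.1 give

$$h^2\mathcal V[\|z\|^2]\simeq Y,\qquad h^2\mathcal V[\langle z,Rz\rangle]\simeq Y_R,\qquad \eta\big(\mathcal V[\|z\|^2]-\Sigma[\|y\|^2]\big)\ge Z-U.\tag{B.9}$$

Finally, for $H\in\{I,R\}$,

$$h\,\mathcal V[\langle z,He\rangle]\simeq h\,\Sigma[\langle y,H\tilde e\rangle].\tag{B.10}$$

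Indeed, (B.7), (B.8), and Cauchy–Schwarz bound the difference by $\eta\sqrt{XY}+\theta^{-1}(\sqrt{\eta XZ}+\sqrt{UF})$.

### B.3 ENERGY BALANCE

Take $u=\bar z_k$ in (B.6) and sum. Equations (B.2), (B.4), and (B.9) give

$$\mathcal V[\langle z,e\rangle]\lesssim\sqrt{h^2\mathcal V[\|z\|^2]\,(BX+\mathcal I)}+(1-m)X-\tfrac12Z.$$

The square root is at most

$$(1-\zeta)a\,h^2\mathcal V[\|z\|^2]+\frac{BX+\mathcal I}{4(1-\zeta)a}\ \lesssim\ (1-\zeta)(aY+mX).$$

This step uses the product condition in (2.4). Next, (B.4), (B.5), (B.2), and Lemma B.1 imply

$$\mathcal V[\|e\|^2]=X-F/\eta-\Sigma[\|\bar e\|^2]\gtrsim X-2\theta^2Y.$$

Applying $\mathcal V$ to (A.1), with (B.8) and (B.9), gives

$$\Gamma\simeq\mathcal V[\langle z,e\rangle]-\mathcal V[\|e\|^2]+cY_R-aY.\tag{B.11}$$

Combining these estimates, we obtain

$$\Gamma+\tfrac12Z+\zeta mX+(\zeta a-2\theta^2)Y\lesssim cY_R.\tag{B.12}$$

Every coefficient on the left is at least $\zeta^2/4$.

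### B.4 CONSENSUS AND DISAGREEMENT FLUCTUATIONS

It remains to prove $Y_R\lesssim0$, which says that consensus fluctuations do not exceed disagreement fluctuations to leading order. Average (A.2) between $\omega_k$ and its future:

$$\begin{aligned}\mathbf A_k\mathcal L-\mathcal L_k\le{}&-\langle y_k,R\bar e_k\rangle+\tfrac12\big[V_k(\langle z,Re\rangle)-\langle y_k,R\tilde e_k\rangle\big]\\&+\tfrac12\big[V_k(q)+q(\tilde\omega_k)\big].\end{aligned}\tag{B.13}$$

Multiply by $\alpha h/\theta$, take expectations, and sum over $k<n$. By (B.3), the left side equals

$$\theta^{-2}\big(\mathbf E\mathbf A_n\mathcal L-\mathbf E\mathbf A_0\mathcal L\big).$$

Its lower limit is at least $-O(\mathcal I)$, by (A.3), $\mathbf E\|e_n\|^2\to0$, and Lemma B.1. As $n\to\infty$, the three terms on the right behave as follows.

- By (B.5), the first tends to $-Y_R-\frac h\theta\Sigma[\langle y,R\bar b\rangle]$. This is $\simeq-Y_R$, since the second summand has magnitude at most $\frac h\theta\sqrt{Y(BX+\mathcal I)}$.
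- The second is $\simeq0$ by (B.10).
- For the third, $h\Gamma\simeq0$. Also, (A.1), (B.8), and (B.10) give $h\Sigma[q(\tilde\omega)]\simeq h\mathcal V[\langle z,e\rangle]$. This is $\simeq0$, because (B.11) shows that $|\mathcal V[\langle z,e\rangle]|=O(T+\mathcal I)$.

Thus $Y_R\lesssim0$, and (B.12) yields $T\le O(\sqrt h\,T+\mathcal I)$. Since $T$ is finite, small $h$ gives $X\le T=O(\mathcal I)$. This proves (2.5). The almost-sure claims follow from Tonelli's theorem and continuity of the residual.

### B.5 LINEAR CONVERGENCE

Suppose $P|_\Omega$ is $\mu$-strongly convex with minimizer $x^\star$, and put $w=\Pi x$. For $u\in\Omega$, smoothness, weak convexity, and $s\le1/t$ give

$$f(w)-f(u)\le\langle\Pi e,w-u\rangle+\tfrac{t+s}2\|Qe\|^2+\tfrac s2\|u-w\|^2\le t\|e\|^2+\frac{\|u-w\|^2}t.$$

Choose $u=w+\tau(x^\star-w)$ with $\tau=\min\{1,t\beta\mu/4\}$. The left side is at least $\tau f(w)$, and $\|w-x^\star\|^2\le2f(w)/(\beta\mu)$. Therefore

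$$f(\Pi x)\le\big(2t+8/(\beta\mu)\big)\|e\|^2.\tag{B.14}$$

Together with $Qx=Qe$ and $e_k\to0$, this proves $x^k\to x^\star$ almost surely.

Let $r_k=\alpha\sum_{j\ge k}\mathbf E\|e_j\|^2$. Restarting (2.5) at time $k$ and using (B.14) gives

$$r_k\le O\big(t+1/(\beta\mu)\big)\,\frac{r_k-r_{k+1}}\alpha.$$

Iterating proves (2.6), after enlarging $C_\zeta$. □

## C PROOFS FOR THE TWO-CLIENT EXAMPLE

*Proof of Proposition 4.2.* Implied constants here may depend on the fixed parameters. The plane $\{((u,v),(u,-v))\}$ is invariant under $\nabla P$ and $\Pi$. Its norm is $\sqrt2$ times the Euclidean norm of $(u,v)$. In these coordinates, $\Pi=\operatorname{diag}(1,0)$, $R=\operatorname{diag}(1,-1)$, and $x=Jz$, where

$$J=\frac{I-u_+u_+^\top}{1-s}+\frac{u_+u_+^\top}{1+t}.$$

Hence $e=\mathsf Ez$ with

$$\mathsf E=\Pi-RJ=\begin{pmatrix}h^2(\lambda^2-S)&h\lambda\\-h\lambda&h^2(\lambda^2+1)\end{pmatrix}+O(h^3).$$

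Write $\mathsf E=\tau_1I+\tau_2K$, where

$$\tau_1=\tfrac12\operatorname{tr}\mathsf E=h^2\Big(\lambda^2+\frac{1-S}2\Big)+O(h^3),\qquad \tau_2=\sqrt{\det(\mathsf E-\tau_1I)}=h\lambda+O(h^2).$$

The matrix $K$ has trace zero and determinant one, so $K^2=-I$. It differs from a quarter turn by $O(h)$. We can thus choose $\chi=h\lambda+O(h^2)$ such that

$$\chi\max\{\|z\|,\|Kz\|\}\le\|\mathsf Ez\|\qquad\text{for all }z.$$

Start from any nonzero point of the plane. With independent uniform signs $\varsigma_k$, set

$$\Theta_k=\chi\big(\alpha\delta I+\varsigma_k\sqrt{\alpha\nu}\,K\big)z^k.$$

These errors satisfy (2.2) with $\varepsilon_k=0$. Identify the plane with $\mathbb C$ so that $K$ acts as $\mathrm i$. Each step multiplies the state by

$$M_k=1-\alpha\tau_1+\alpha\delta\chi+\mathrm i\big(\varsigma_k\sqrt{\alpha\nu}\,\chi-\alpha\tau_2\big).$$

Since $\delta=h\sqrt B$ and $|M_k|^2=1+O(h^2)$,

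$$\mathbf E\log|M_k|^2=\alpha h^2\big[2\sqrt B\,\lambda-2\lambda^2-(1-S)+(\alpha+\nu)\lambda^2\big]+O(h^3).$$

The strong law of large numbers and equivalence of norms prove (4.1). □

*Proof of Theorem 2.1.* We choose $\lambda$ to make the bracket in (4.1) positive.

If $S>1$, take $\lambda$ small. If $\alpha+\nu>2$, take it large. Otherwise both factors $1-S$ and $2-\alpha-\nu$ are nonnegative, and $B$ exceeds their product. When both are positive, take $\lambda^2=(1-S)/(2-\alpha-\nu)$. When $S=1$, take $\lambda$ small, and when $\alpha+\nu=2$, take it large.

The exponent is then positive for large $t$. Invertibility of $J$ and $\mathsf E$ transfers the growth to $x^k$ and $e_k$. □

## D PROOFS FOR FLUCTUATING PARTICIPATION

### D.1 PROOF OF THEOREM 3.1

The mechanism is classical parametric resonance (Landau & Lifshitz, 1976, §27): we modulate participation at twice the rotation frequency. All implied constants here are absolute. Put $\alpha=p\gamma$ and $h=t^{-1/2}$.

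Replace $\delta$ by its minimum with a small absolute constant, and then take $C_0$ large. This makes $\varrho=\delta+h/\delta$ as small as needed.

**Reduction to a plane.** First select clients $1,\dots,N-1$ together. The plane $z=(u_1,\dots,u_1,u_2)$ is then invariant. From $e=x-\Pi(2x-z)$, its residual blocks are

$$e_{(i)}=\frac1N\Big(u_1+\frac{t-1}{t+1}u_2\Big)\quad(i<N),\qquad e_{(N)}=e_{(1)}-u_1+\frac{u_2}{1+t}.$$

Set $w=u_1/h+\mathrm iu_2$. Since $1/N=h^2+O(h^4)$,

$$e_{(1)}/h=h\operatorname{Im}w+O(h^2)|w|,\qquad e_{(N)}=-h\operatorname{Re}w+O(h^2)|w|.$$

Give the group and the last client the respective probabilities

$$p\big(1-\delta\cos(2\alpha hk+\psi)\big),\qquad p\big(1+\delta\cos(2\alpha hk+\psi)\big).\tag{D.1}$$

With $*$ denoting complex conjugation, (3.1) gives

$$\mathbf E_kw_{k+1}=(1+\mathrm i\alpha h)w_k+\mathrm i\alpha h\delta\cos(2\alpha hk+\psi)\,w_k^*+O(\alpha h^2)|w_k|.$$

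Put $v_k=\mathrm e^{-\mathrm i\alpha hk}w_k$, $\Delta v_k=v_{k+1}-v_k$, and $r=\alpha h\delta/2$. Because $\alpha h^2\le2r\varrho$ and $p\gamma^2\le\alpha$,

$$\begin{gathered}\mathbf E_k\Delta v_k=\mathrm ir\big(\mathrm e^{\mathrm i\psi}+\mathrm e^{-\mathrm i(4\alpha hk+\psi)}\big)v_k^*+O(r\varrho)|v_k|,\\ \mathbf E_k|\Delta v_k|^2=O(r\varrho)|v_k|^2,\qquad |\Delta v_k|=O(h)|v_k|.\end{gathered}\tag{D.2}$$

**One block.** Hold $\psi$ fixed for $n=\lceil1/r\rceil$ rounds starting at $k_0$, with $\psi$ measurable with respect to $\mathcal F_{k_0}$. Define

$$g_k=\mathrm ir\sum_{j=k_0}^{k-1}\mathrm e^{-\mathrm i(4\alpha hj+\psi)},\qquad \hat v_k=v_k-g_kv_k^*,\qquad Hv=\mathrm i\mathrm e^{\mathrm i\psi}v^*.$$

Summing the geometric series gives $g_k=O(\delta)$. The real-linear isometry $H$ satisfies $H^2=I$. The change of variable cancels the oscillating term in (D.2), leaving

$$\mathbf E_k\Delta\hat v_k=rH\hat v_k+O(r\varrho)|\hat v_k|,\qquad \mathbf E_k|\Delta\hat v_k|^2=O(r\varrho)|\hat v_k|^2.$$

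Throughout the block, $\mathbf E_{k_0}|\hat v_k|^2\le(1+O(r))^n|v_{k_0}|^2=O(|v_{k_0}|^2)$.

Now expand the recursion using the uniformly bounded powers $(I+rH)^j$, $j\le n$. The drift remainders have total conditional $L^2$ norm $O(\varrho)|v_{k_0}|$. The martingale increments have total conditional variance $O(\varrho)|v_{k_0}|^2$. Since $(I+rH)^n=\exp(H)+O(r)$,

$$\mathbf E_{k_0}\big|v_{k_0+n}-\exp(H)v_{k_0}\big|^2=O(\varrho)|v_{k_0}|^2.\tag{D.3}$$

By (D.2), $v_k$ never vanishes if $v_0\ne0$, and its modulus changes by at most a fixed factor within a block. The same holds for its mean when $\psi$ is deterministic. Also, $e$ is an invertible linear function of $z$, because the critical point is unique. It therefore suffices to prove growth at block endpoints. Take $v_0=1$.

**Part (a).** Use $\psi=-\pi/2$ throughout. The mean $\mathbf Ez^k$ obeys a linear recursion that depends only on the marginals (D.1), so we may compute it with grouped selection.

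Here $\exp(H)$ multiplies real parts by $\mathrm e$ and imaginary parts by $1/\mathrm e$. By (D.3), the mean map of each block is within $1/4$ of $\exp(H)$ in operator norm. It thus preserves the cone $|\operatorname{Im}v|\le\operatorname{Re}v$ and at least doubles the real part there. This proves (a).

**Part (b).** Draw a fresh uniform phase $\psi$ for each block. Every unconditional inclusion probability then equals $p$. Condition on the history before this draw, and set

$$\ell=\log\frac{|v_{k_0+n}|}{|v_{k_0}|},\qquad \ell_0=\log\frac{|\exp(H)v_{k_0}|}{|v_{k_0}|}=\log\left|\cosh1+\mathrm i\mathrm e^{\mathrm i\psi}\frac{v_{k_0}^*}{v_{k_0}}\sinh1\right|.$$

We have $|\ell_0|\le1$. The mean-value property of $\log|\cdot|$ gives $\mathbf E\ell_0=\log\cosh1>0$.

By (D.2), each one-step increment of $\log|v_k|$ has conditional mean and second moment $O(r)$. Hence $\mathbf E\ell^2=O(1)$. By (D.3) and Markov's inequality, $|\ell-\ell_0|=O(\varrho^{1/4})$ outside an event of probability $O(\varrho^{1/2})$. Cauchy–Schwarz on that event gives

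$$\mathbf E\ell\ge\log\cosh1-O(\varrho^{1/4})\ge\tfrac12\log\cosh1.$$

These bounds hold uniformly over histories. The strong law for martingale differences with bounded variances proves (b). □

### D.2 PROOF OF COROLLARY 3.2

**Achievability.** Let $\delta_0=\min\{1/2,(8t_{1/2})^{-1/2}\}$ and choose

$$t=\max\Big\{t_{1/2},\ \min\{\sqrt\kappa,\ 1/(8\delta^2)\}\Big\},$$

with $1/0=\infty$. Then $B\le1/8$, so (3.2) verifies (2.4) with $S=0$ and $\zeta=1/2$. Since $1/(\beta\mu)=\kappa/t$ and $t+\kappa/t=O(\sqrt\kappa+\delta^2\kappa)$, estimate (2.6) gives the claimed rate.

**Optimality.** Fix any $\beta$ and use exactly uniform sampling on two identical scalar clients.

- For $f_i(u)=\mu u^2/2$ and a nonzero consensus start, each round multiplies $\mathbf Ee_k$ by $1-\alpha/(1+\kappa/t)$.
- For $f_i(u)=Lu^2/2$ and a nonzero mean-zero start, the factor is $1-\alpha/(1+t)$.

Jensen's inequality therefore gives

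$$-\Lambda(\beta)\le\frac{2\alpha}{\max\{t,\kappa/t\}}.$$

The denominator is at least $\sqrt\kappa$. It is also at least $\delta^2\kappa/\max\{C_0,1\}$ if $t\delta^2<C_0$ or $t>\kappa$. In the remaining case, the instance of Theorem 3.1 has average curvature $L/N\ge L/\kappa=\mu$. It belongs to the class defining $\Lambda$, so $\Lambda(\beta)>0$. This proves the matching bound. □
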